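# On the complexity of finding stationary points of simple bilevel programs with a nonconvex lower level program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value function methods for a simple bilevel program look for a stationary point of a single level problem with one nonsmooth constraint. We determine the complexity of this task when the lower level program is nonconvex. For polynomial data on boxes and an accuracy written in binary, finding an approximate stationary point of the $\varepsilon$-relaxed problem, or an approximate violation of its constraint qualification, is complete for $\mathrm{PPAD}^{\rm NP}\cap\mathrm{PLS}^{\rm NP}$. Hardness holds for zero-sum quadratic programs that satisfy the constraint qualification everywhere and have two leader variables, the number of follower variables being unrestricted. With one leader variable the problem is $\mathrm{FP}^{\rm NP}$-complete. We also prove an unconditional bound for smooth black-box data. Suppose that a deterministic method may solve arbitrary single level programs globally, paying for each by the number of points at which that program evaluates the data. With two leader variables, bounded derivatives and a uniform constraint qualification, the optimal worst-case cost of accuracy $\delta$ is $\delta^{-1/2}$ up to logarithmic factors. With one leader variable, cost $O(\log(1/\delta))$ suffices.

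**Key Words.** Bilevel program, value function, stationary point, minimax problem, total search problem, oracle complexity.

**2020 Mathematics Subject Classification.** 90C26, 90C60, 68Q17.

## 1 Introduction

This paper concerns the simple bilevel program

$$\text{(SBP)}\qquad \min_{x\in X,\ y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y}f(x,y),$$

where $X=[0,1]^n$, $Y=[0,1]^m$ and $F,f$ are smooth. The leader chooses $x$ and the follower responds with $y$. No convexity is assumed.

Mirrlees [20] showed that a nonconvex lower level program cannot be replaced by its first order conditions. The standard alternative [22, 27] uses the value function $V(x):=\min_{y\in Y}f(x,y)$. For $\varepsilon\ge0$ it leads to

$$(\mathrm{VP})_\varepsilon\qquad \min\ F(x,y)\quad\text{s.t.}\quad g(x,y):=f(x,y)-V(x)-\varepsilon\le0,\quad (x,y)\in\Omega:=X\times Y.$$

Problem $(\mathrm{VP})_0$ is equivalent to (SBP). Lin, Xu and Ye [18] observed that a constraint qualification, the ENNAMCQ, can hold once $\varepsilon>0$. They proved that, when it holds everywhere, the accumulation points of their smoothing projected gradient algorithm are stationary for $(\mathrm{VP})_\varepsilon$. One of their aims was to avoid solving the lower level program at every iteration.

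Their theorem raises two questions. First, how hard is it to compute the stationary point whose existence it guarantees? Second, does the difficulty disappear if single level nonconvex programs can be solved globally? The second question asks whether some short sequence of single level reformulations can always deliver a stationary point.

The known results that we are aware of do not answer these questions. Polynomial bilevel programming is $\Sigma_2^p$-hard [3], but this concerns global solutions. Finding a local solution of a linear bilevel program is NP-hard [24]. For smooth single level programs, finding an approximate KKT point is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [9], even for quadratic programs [10]. Local min-max equilibria, in which the inner player is only locally optimal, lead to PPAD [6]. However, NP, PLS and PPAD all become tractable with an NP oracle, so hardness for these classes says nothing about a method equipped with a global solver. On the positive side, there are iteration bounds polynomial in the inverse accuracy for minimax problems with a maximization oracle [15] and for related bilevel relaxations [1].

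We write $\mathrm{CLS}^{\rm NP}:=\mathrm{PPAD}^{\rm NP}\cap\mathrm{PLS}^{\rm NP}$. This class belongs to the second level of the hierarchy of total search problems [16]. Our results are as follows.

- For polynomial data and binary accuracy, the stationarity problem for $(\mathrm{VP})_\varepsilon$ is $\mathrm{CLS}^{\rm NP}$-complete. It remains so when $n=2$, $f$ is quadratic, $F=-f$ and the ENNAMCQ holds everywhere. For $n=1$ it is $\mathrm{FP}^{\rm NP}$-complete (Theorem 5.1). The dimension $m$ is part of the input.
- The stationarity problem for $\min_x\max_yh(x,y)$, with a global inner maximum, is also $\mathrm{CLS}^{\rm NP}$-complete (Corollary 5.2).
- For $\varepsilon=0$, cubic data and $n=5$, it is $\mathrm{CLS}^{\rm NP}$-hard to approximate any stationary point or any local solution (Theorem 5.2).
- For black-box data with $n=2$ and $m=4$, every deterministic method based on global single level solves has worst-case cost $\Omega(\delta^{-1/2})$. Under a uniform ENNAMCQ this is sharp up to logarithmic factors (Theorems 6.1 and 6.2).

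The hardness theorem does not follow by adding an oracle to the proof in [9]. That would produce a function which can be evaluated with an NP oracle. A value function is more special, because a response of the follower can certify only an upper bound on $V(x)$. Krentel's device [17] stores oracle answers in the leading digits of an optimal value, but doing so changes the function and creates new stationary points. We store the answers instead in the position of a planar channel and in the places where it turns. This can be arranged so that every point outside the channel has a short certificate (Theorem 4.1).

Section 2 fixes the definitions, and Section 3 proves the upper bounds. Section 4 constructs the channels, which Section 5 converts into bilevel programs. Section 6 treats single level reformulations, and Section 7 concludes.

We write $z=(x,y)$, $\|\cdot\|$ for the Euclidean norm, $\partial$ for the Clarke generalized gradient, and $N_C$ for the normal cone to a convex set $C$. We put $\mathbf 1=(1,1)$.

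## 2 Preliminaries

**Proposition 2.1 (Danskin's theorem; see [5]).** *The function $V$ is locally Lipschitz and $\partial V(x)=\mathrm{co}\{\nabla_xf(x,y):y\in S(x)\}$.*

Consequently $\partial g(z)=\nabla f(z)-\partial V(x)\times\{0\}$.

**Definition 2.1.** A feasible point $z$ is *stationary* for $(\mathrm{VP})_\varepsilon$ if
$$0\in\nabla F(z)+\mu\,\partial g(z)+N_\Omega(z)$$
for some $\mu\ge0$ with $\mu g(z)=0$. The *extended no nonzero abnormal multiplier constraint qualification* (ENNAMCQ) *holds with modulus* $\kappa>0$ if
$$\mathrm{dist}(0,\partial g(z)+N_\Omega(z))\ge\kappa\qquad\text{for all }z\in\Omega\text{ with }g(z)\ge0.$$

This is the hypothesis of [18, Theorem 5.6(3)] with the constant made explicit.

**Definition 2.2.** A point $z\in\Omega$ is a *$\delta$-FJ point* if
$$\mathrm{dist}\big(0,(1-\theta)\nabla F(z)+\theta\,\partial g(z)+N_\Omega(z)\big)\le\delta\tag{2.1}$$
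for some $\theta\in[0,1]$, where $\theta=0$ if $g(z)<0$ and $\theta=1$ if $g(z)>0$. A *$\delta$-answer* is a point of $\Omega$ within distance $\delta$ of a $\delta$-FJ point.

A $0$-FJ point is either stationary or a point at which the ENNAMCQ fails. If the ENNAMCQ holds with modulus $\kappa>\delta$, every $\delta$-FJ point is feasible and has $\theta<1$. Asking only for a nearby point is customary for nonsmooth problems [7].

**Problem STATIONARY.** *Given polynomials $F,f$ with rational coefficients, and rationals $\varepsilon>0$ and $\delta\in(0,1]$, find a rational $\delta$-answer.*

Exponents are written in unary and all other numbers in binary.

A *reduction* between search problems consists of a map on instances and a map that converts any solution of the new instance into a solution of the old one. $\mathrm{FP}^{\rm NP}$ consists of the search problems solvable in polynomial time with an NP oracle. The classes $\mathrm{PLS}^{\rm NP}$ and $\mathrm{PPAD}^{\rm NP}$ consist of the problems that reduce, by $\mathrm{FP}^{\rm NP}$ maps, to the following two problems respectively. In both, the data are circuits that may contain SAT gates.

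- Given a cost function and a neighbor function on bit strings, find a string whose neighbor does not have smaller cost.
- Given the successor and predecessor functions of a digraph with in- and out-degrees at most one, and one endpoint, find another endpoint. An *endpoint* is a vertex incident to exactly one arc.

All our hardness results use ordinary polynomial time reductions, without an oracle.

**Proposition 2.2 (Göös et al. [11]).** *Fix a problem in $\mathrm{CLS}^{\rm NP}$. To each instance $I$ one can associate a digraph on $\{0,\dots,K-1\}$, where $K\ge2$ and $\log_2K$ is a fixed polynomial in $|I|$, and a potential $\pi$ with values in the same set, such that:*

1. *all in- and out-degrees are at most one, and $\pi$ strictly increases along arcs;*
2. *$\pi(0)=0$ and an arc leaves $0$;*
3. *successors, predecessors and $\pi$ are computable from $I$ in $\mathrm{FP}^{\rm NP}$;*
4. *a solution of $I$ is computable in $\mathrm{FP}^{\rm NP}$ from any endpoint other than $0$.*

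This is the theorem $\mathrm{EOPL}=\mathrm{PPAD}\cap\mathrm{PLS}$ of [11], relative to SAT. The reductions in [11] use the given circuits only as black boxes, so they apply unchanged to circuits with oracle gates.

We next recall the idea of [17] in the form needed below. Consider a clocked polynomial time machine that asks at most $p\ge1$ SAT queries, each in at most $p$ variables. A *transcript* consists of $p$ answer bits followed by $p$ assignments, where the answer $0$ means "satisfiable". We read it as an integer in $\{0,\dots,R-1\}$, with $R=2^{p+p^2}$ and the first answer most significant. It is *admissible* if, when the machine is run with these answers, each query declared satisfiable is satisfied by the corresponding assignment.

**Lemma 2.1.** *The least admissible transcript $w^*$ answers every query correctly, and $w^*=0$ if the machine asks no query. The predicates "$w^*\ge a$" and "$w^*=a$" of the input and the integer $a$ belong to* coNP.

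**Proof.** The all-ones transcript is admissible. In an admissible transcript, the first wrong answer must declare a satisfiable query unsatisfiable. Correct that answer, supply an assignment, and set all later answers to $1$. The result is a smaller admissible transcript. If there is no query, every transcript is admissible. Finally, admissibility can be tested in polynomial time, and $w^*\ge a$ says that no transcript below $a$ is admissible. ■

## 3 Upper bounds

Let $B\ge1$ bound the norms of the gradients and Hessians of $F$ and $f$ on $\Omega$. For polynomial data, such a bound is computable in polynomial time. Given $\lambda>0$, put
$$G:=F+\lambda\max\{g,0\},\qquad \Lambda:=(1+2\lambda)B.$$
Then
$$G(z)=\max_{y'\in Y,\ \mu\in\{0,\lambda\}}\big\{F(z)+\mu\big(f(z)-f(x,y')-\varepsilon\big)\big\}.\tag{3.1}$$
Hence $G$ is $\Lambda$-Lipschitz and $G+\frac\Lambda2\|\cdot\|^2$ is convex on $\Omega$. Call $z$ *$\eta$-critical* if $\mathrm{dist}(0,\partial G(z)+N_\Omega(z))\le\eta$.

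**Lemma 3.1.** *Let $z$ be $\eta$-critical. If $g(z)\le0$, then $z$ is an $\eta$-FJ point. Otherwise*
$$\mathrm{dist}(0,\partial g(z)+N_\Omega(z))\le(B+\eta)/\lambda .$$
*In particular, if $\delta\le1$ and $\lambda=(B+1)/\delta$, every $\delta$-critical point is a $\delta$-FJ point.*

**Proof.** We have $\mathrm{dist}(0,\nabla F(z)+\mu\,\partial g(z)+N_\Omega(z))\le\eta$ for some $\mu\in[0,\lambda]$, with $\mu=0$ if $g(z)<0$ and $\mu=\lambda$ if $g(z)>0$. Divide by $1+\mu$ when $g(z)\le0$, and by $\lambda$ otherwise. ■

**Theorem 3.1.** *STATIONARY belongs to $\mathrm{CLS}^{\rm NP}$.*

**Proof.** Take $\lambda=(B+1)/\delta$ and define
$$T(z):=\operatorname*{argmin}_{z'\in\Omega}\ \{G(z')+\Lambda\|z'-z\|^2\}.$$
The objective is $\Lambda$-strongly convex. The usual properties of proximal maps show that $T$ is $2$-Lipschitz and that
$$G(T(z))\le G(z)-\Lambda\|T(z)-z\|^2,\qquad 2\Lambda(z-T(z))\in\partial G(T(z))+N_\Omega(T(z)).\tag{3.2}$$
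By Lemma 3.1, any $z$ with $\|T(z)-z\|\le r:=\delta/(2\Lambda)$ is a $\delta$-answer.

With an NP oracle, binary search finds a minimizer of $f(x,\cdot)$ over a fine dyadic grid. This gives a $\tau$-optimal response in time polynomial in the input size and $\log(1/\tau)$. By (3.1), the response supplies an affine minorant of the proximal objective that is tight at the current point up to $\lambda\tau$. The ellipsoid method [12] therefore computes $T(z)$ to any prescribed number of digits in $\mathrm{FP}^{\rm NP}$.

Finding an approximate fixed point of a Lipschitz self-map of a cube reduces to the endpoint problem, and the reduction only evaluates the map approximately on a fine grid [8, 23]. This proves membership in $\mathrm{PPAD}^{\rm NP}$.

For $\mathrm{PLS}^{\rm NP}$, take a fine dyadic grid in $\Omega$. Let the cost of $z$ approximate $G(z)$ within $\Lambda r^2/8$. Let its neighbor be a grid point within $r^2/8$ of $T(z)$. If $\|T(z)-z\|>r$, then (3.2) shows that the neighbor is cheaper by at least $5\Lambda r^2/8$. So every local optimum is a $\delta$-answer. ■

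By (3.2), iterating $T$ finds a $\delta$-answer in a number of steps polynomial in $B$, $1/\delta$ and $n+m$. The binary encoding is therefore essential to our $\mathrm{CLS}^{\rm NP}$-hardness results, as it is to those of [9, 10].

For a box $D\subseteq X$, let $\mathrm{bd}\,D$ denote its boundary relative to $X$.

**Lemma 3.2.** *Let $D$ have diameter at most $\eta^2/\Lambda$. Let $\bar z=(\bar x,\bar y)\in D\times Y$ satisfy $G(\bar z)\le\min_{y\in Y}G(\bar x,y)+\eta^2$ and*
$$G(z)+\eta\|x-\bar x\|>G(\bar z)\qquad\text{for all }z\in\mathrm{bd}\,D\times Y.\tag{3.3}$$
*Then $\bar z$ is within $2\eta$ of an $\eta$-critical point.*

**Proof.** Let $z^*$ minimize $G+\eta\|\cdot-\bar z\|$ over $D\times Y$. Then $G(z^*)+\eta\|z^*-\bar z\|\le G(\bar z)$. By (3.3), $x^*\notin\mathrm{bd}\,D$, so $z^*$ is $\eta$-critical. Moreover,
$$G(z^*)\ge G(\bar x,y^*)-\eta^2\ge G(\bar z)-2\eta^2,$$
which gives $\|z^*-\bar z\|\le2\eta$. ■

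**Theorem 3.2.** *For $n=1$, STATIONARY belongs to $\mathrm{FP}^{\rm NP}$.*

**Proof.** Take $\lambda=(B+1)/\delta$ and $\eta=\delta/2$. Choose a dyadic grid in $X$ of mesh $\sigma\le\eta^2/(2\Lambda)$, and put $\tau=\eta\sigma/4$ and $\psi(x)=\min_{y\in Y}G(x,y)$. At each grid point we can compute, in $\mathrm{FP}^{\rm NP}$, a number $\tilde\psi(x)$ and a point $y(x)$ such that both $\tilde\psi(x)$ and $G(x,y(x))$ are within $\tau$ of $\psi(x)$.

Compare $\tilde\psi$ at two adjacent middle points, keep the half containing the smaller value, and repeat. This finds a grid point $\bar x$ at which $\tilde\psi$ is no larger than at its neighbors. Put $\bar z=(\bar x,y(\bar x))$. At each neighbor $x$,
$$\psi(x)\ge G(\bar z)-3\tau>G(\bar z)-\eta\sigma .$$
Now apply Lemma 3.2 with $D=X\cap[\bar x-\sigma,\bar x+\sigma]$, and then Lemma 3.1. ■

## 4 Channels with certifiable walls

Divide $[0,M]^2$, where $M\ge4$, into the closed unit squares $c+[0,1]^2$. We identify each square with its index $c\in\{0,\dots,M-1\}^2$ and call it a *cell*. A *staircase* is a finite sequence of cells, each of which is the east or north neighbor of the preceding one.

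**Definition 4.1.** A *channel system of size $M$* is a family of staircases, with union $P$, such that:

1. $c$ and $c+(1,-1)$ are never both in $P$;
2. one staircase begins with $(0,0),(1,0),(1,1)$;
3. every cell of $P$ other than $(0,0)$ and $(1,0)$ lies in $\{1,\dots,M-2\}^2$.

Its *terminals* are the northeast corners of the last cells and the southwest corners of the first cells, the origin excepted. Its *wall* $W$ is the union of the squares not in $P$.

Put $\ell(x)=x_1+x_2$, $L=100M$ and
$$\Phi(x):=\max\big\{-\ell(x),\ 1+\ell(x)-L\,\mathrm{dist}(x,W)^2\big\}.\tag{4.1}$$
The top of the wall slopes down toward the origin, and the channel floors slope down away from it. Landscapes of this general shape appear in [9, 14, 26]. Formula (4.1) is chosen because it is a maximum of quadratic functions.

By Danskin's theorem, $\partial\Phi(x)$ is the convex hull of the active gradients. The first piece contributes $-\mathbf 1$. The second contributes the vectors $\mathbf 1-2L(x-p)$, where $p$ ranges over the points of $W$ nearest to $x$. For $x\in[0,M]^2$,
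$$\text{the second piece is active only if }\ \mathrm{dist}(x,W)^2\le\frac{1+4M}{L}<\frac1{16}.\tag{4.2}$$

**Lemma 4.1.** *Let $x\in[0,M]^2$ satisfy $\|x-o\|_\infty>1/2$ for every terminal $o$. Then*
$$\mathrm{dist}\big(0,\partial\Phi(x)+N_{[0,M]^2}(x)\big)\ge1/2 .$$

**Proof.** Let $\xi\in\partial\Phi(x)$ and $\nu\in N_{[0,M]^2}(x)$. If $x\in W$, then $\xi=\mathbf 1$ and $x\ne0$. Some $\nu_i$ is then nonnegative, and the bound follows.

Let $x\notin W$. Then $x$ is not on the north or east side of the square, so $\nu\le0$. If the second piece is inactive, then $\xi=-\mathbf 1$ and the bound follows again. By (4.2), we may therefore assume that $0<\mathrm{dist}(x,W)<1/4$.

Let $\mathcal K=\{d:d_1\ge0\ge d_2\}$. We claim that one of the cones $\pm\mathcal K$ contains $-\nu$ together with $x-p$ for every nearest point $p$. Choose a lattice point $o$ with $\|x-o\|_\infty\le1/2$. It is not a terminal, and it is a corner of a cell of $P$. Every nearest point satisfies $\|p-o\|_\infty<3/4$.

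Suppose first that $o$ is on the boundary of the square. It touches both $P$ and $W$, so it is $(0,1)$ or $(2,0)$. In the first case $x-p$ points south and $-\nu$ points east or vanishes, so both lie in $\mathcal K$. In the second case $x-p$ points west and $-\nu$ points north or vanishes, so both lie in $-\mathcal K$.

Suppose next that $o$ is interior. Then $\nu=0$. By condition 1, the southeast and northwest cells at $o$ are not both in $P$. If neither were in $P$, the southwest cell would end a staircase or the northeast cell would begin one, and $o$ would be a terminal. So exactly one of them is in $P$.

If it is the southeast cell, then near $o$ the wall consists of the northwest quadrant and possibly one or both adjacent quadrants. A small move of $p$ to the west or north therefore stays in $W$. Since $p$ is nearest to $x$, we get $x-p\in\mathcal K$. The other case is symmetric, and the claim follows.

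Let $\alpha$ be the total weight of the second piece in $\xi$. Then
$$\xi+\nu=(2\alpha-1)\mathbf 1-e,\qquad e\in\pm\mathcal K,\qquad \|e\|_1\ge2L\alpha\,\mathrm{dist}(x,W),$$
because $\|\cdot\|_1$ is additive on each cone. Since $e_1e_2\le0$,
$$\|\xi+\nu\|_\infty\ge\max\{|2\alpha-1|,\ \|e\|_1/2\}.$$
If $|2\alpha-1|<1/2$, then $\alpha>1/4$ and both pieces are active. In that case $L\,\mathrm{dist}(x,W)^2\ge1$, so $\|e\|_1\ge\sqrt L/2\ge1$. ■

The next theorem is the main step.

**Theorem 4.1.** *Fix a problem in $\mathrm{CLS}^{\rm NP}$. From an instance $I$ one can compute in polynomial time a power of two $M$ and a Boolean circuit $\mathcal C$ without oracle gates such that:*

1. *the set $P=\{c:\mathcal C(c,\omega)=0\text{ for all }\omega\}$ is the union of a channel system of size $M$;*
2. *from any rational point at $\|\cdot\|_\infty$-distance less than $1$ from a terminal, a solution of $I$ can be computed in polynomial time.*

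**Proof.** *Step 1: drawing the graph without crossings.* This step adapts the planar embeddings of [9, 14]. In the graph of Proposition 2.2, rename each vertex $u$ as $K\pi(u)+u$, and regard unused names below $K^2$ as isolated vertices. Every arc $u\to v$ now has $u<v$, and the arc leaving $0$ has $v\ge2$.

Draw the arc $u\to v$ in the $(t,j)$-plane as the tent
$$j=\min\{t-2u,\ 2v-t\},\qquad 2u\le t\le2v .$$
Call an integer pair $(t,j)$ a *node* if some tent contains a diagonal of $[t,t+1]\times[j,j+1]$. We refer to $t$ as its time and to $j$ as its lane. If $t-j$ is even, the diagonal rises and determines $u=(t-j)/2$. If $t-j$ is odd, it falls and determines $v=(t+j+1)/2$. Thus each node belongs to exactly one tent, and nodes can be recognized in polynomial time with an NP oracle.

Consider a lattice point $(t,j)$ with $t-j$ even. Its incoming nodes are among $(t-1,j-1)$ and $(t-1,j)$. Its outgoing nodes are among $(t,j-1)$ and $(t,j)$. The numbers of incoming and outgoing nodes agree, except at the points $(2u,0)$ where $u$ is an endpoint. Wherever they agree, *link* the incoming nodes to the outgoing nodes in the order of their lanes.

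The links form disjoint paths, which we call *tracks*. They have the following properties.

- (a) A link changes the lane by at most one. Distinct links from time $t$ to time $t+1$ use disjoint sets of lanes.
- (b) One track begins with $(0,0),(1,1)$.
- (c) Every other end of a track is $(2u,0)$ or $(2u-1,0)$ for an endpoint $u\ne0$.

For (a), note that different lattice points at the same time involve disjoint pairs of lanes. If two links pass through the same lattice point, neither changes lane.

*Step 2: storing transcripts in the geometry.* Take an oracle machine that, given $I$ and $(t,j)$, reports the links at $(t,j)$. At the ends described in (c), it also outputs a solution of $I$. By (b), we can arrange that it asks no query at $(0,0)$. Let $w(t,j)\in\{0,\dots,R-1\}$ be its least admissible transcript, with $R$ depending only on $|I|$. Then $w(0,0)=0$.

We redraw the tracks in a finer plane, with time $s$ and height $a$. Put $U=8R^3$, and place the node $(t,j)$ at
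$$s=tU,\qquad a=4\big(Rj+w(t,j)\big).$$
Divide $[tU,(t+1)U]$ into $R^2$ *slots* of length $8R$, numbered from $0$. To a link from $(t,j)$ to $(t+1,j')$ assign the slot
$$\sigma=R\,w(t+1,j')+R-1-w(t,j).\tag{4.3}$$
The redrawn link keeps its initial height until slot $\sigma$ begins. It then moves at unit speed to its final height and stays there. The two heights differ by less than $8R$, so the move is completed within the slot.

The slot (4.3) increases with the later transcript, decreases with the earlier one, and determines both. These three facts are used in the next step.

*Step 3: the redrawn tracks are in* coNP. Consider a unit step $(s,a)\to(s+1,a')$ lying in slot $\sigma_0$ of $[tU,(t+1)U]$. It belongs to a redrawn link if and only if one of the following holds, with $w,w'\in\{0,\dots,R-1\}$.

- *Before the move.* We have $a=a'=4(Rj+w)$ and $w(t,j)=w$. The transcript $w$ reports a link to some $(t+1,j')$, and $R\,w(t+1,j')+R-1-w>\sigma_0$.
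- *After the move.* We have $a=a'=4(Rj'+w')$ and $w(t+1,j')=w'$. The transcript $w'$ reports a link from some $(t,j)$, and $Rw'+R-1-w(t,j)<\sigma_0$.
- *In the slot of the move.* Write $\sigma_0=Rw'+R-1-w$. For some $j,j'$ within $1$ of $\lfloor a/(4R)\rfloor$ we have $w(t,j)=w$ and $w(t+1,j')=w'$. The transcript $w$ reports the link between these nodes, and the step lies on the path that these data prescribe.

In the first case, $j$ and $w$ are read from $a$, and $j'$ is obtained by running the machine with the answers in $w$. The remaining conditions are an equality for $w(t,j)$ and a lower bound for $w(t+1,j')$. In the second case the last inequality is likewise a lower bound for $w(t,j)$. The third case involves at most nine pairs $(j,j')$ and only equalities. By Lemma 2.1, all three conditions are in coNP, and hence so is their disjunction.

*Step 4: passing to cells.* Associate with $(s,a)$ the cell $c=(s+a,s-a)$. Replace a unit step by three cells:
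$$\begin{array}{ll}
c,\ c+(1,0),\ c+(2,0)&\text{if }a'=a+1,\\
c,\ c+(1,0),\ c+(1,1)&\text{if }a'=a,\\
c,\ c+(0,1),\ c+(0,2)&\text{if }a'=a-1.
\end{array}$$
Each track becomes a staircase. Let $P$ be the union of these staircases. A given cell can arise from only a bounded number of unit steps, so membership in $P$ is a coNP predicate of $(I,c)$. This yields the circuit $\mathcal C$.

It remains to check Definition 4.1, with $M=4K^2U$. By (a), the heights of distinct tracks at a common time differ by at least $4$. A cell with $c_1+c_2=2s$ has $c_1-c_2=2a$, and a cell with $c_1+c_2=2s+1$ has $c_1-c_2=2a\pm1$. This gives condition 1.

The first link of the track in (b) has $\sigma\ge R-1\ge1$. It therefore begins with a level step, which gives condition 2. By (c), every other end of a track has $U\le s<2K^2U$ and $0\le a<4R$. Both coordinates are nondecreasing along a staircase, so condition 3 follows.

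Finally, a terminal equals $(s+a,s-a)$ or $(s+a,s-a)+\mathbf 1$, where $s=tU$ and $a=4w(t,0)$ for an end $(t,0)$ as in (c). Let $\hat x$ be at $\|\cdot\|_\infty$-distance less than $1$ from it. Rounding $(\hat x_1+\hat x_2)/2$ and $(\hat x_1-\hat x_2)/2$ to the nearest multiples of $4$ recovers $s$ and $a$. Running the machine at $(t,0)$ with the transcript $a/4$ then gives a solution of $I$ without an oracle. ■

## 5 Completeness for bilevel programs

We first encode a circuit in a quadratic function by a standard penalty. Index the inputs and gates of the circuit by the coordinates of $b\in[0,1]^k$. A *computation* is a vector $b\in\{0,1\}^k$ that is consistent with all gates.

**Lemma 5.1.** *Let $q(x,u,b)$ be a rational quadratic polynomial, with $(x,u)$ in a rational box. One can compute in polynomial time a quadratic polynomial $p(b)$ that vanishes on computations and such that every maximizer of $q(x,u,\cdot)-p$ over $[0,1]^k$ is a computation.*

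**Proof.** We may assume that only AND and NOT gates occur. Let $p_0$ be the sum of the terms
$$b_ib_j-2(b_i+b_j)b_l+3b_l\quad\text{for gates }b_l=b_i\wedge b_j,$$
$$1-b_i-b_l+2b_ib_l\quad\text{for gates }b_l=\neg b_i.$$
On $\{0,1\}^k$, it vanishes at computations and is at least $1$ elsewhere. Put $p=A_1p_0+A_2\sum_ib_i(1-b_i)$. Take $A_1>2\max|q|$, and then take $A_2$ so large that $q-p$ is strictly convex in each $b_i$. All maximizers are then vertices, and the choice of $A_1$ makes them computations. ■

**Lemma 5.2.** *Let $h(x,y')$ be smooth on $X\times Y'$, where $Y'$ is a unit box, with $|h|\le1/8$ and $\|\nabla h\|\le1$. Put $H(x)=\max_{y'\in Y'}h(x,y')$. For $y=(y_0,y')\in[0,1]\times Y'$, define*
$$f(x,y)=y_0-h(x,y'),\qquad F=-f,\qquad \varepsilon=1/2 .$$
*Then the ENNAMCQ holds with modulus $1$. If $\delta<1/2$, every $\delta$-FJ point satisfies*
$$\mathrm{dist}(0,\partial H(x)+N_X(x))\le8\delta .$$

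**Proof.** We have $V=-H$ and $g=y_0+H(x)-h(x,y')-1/2$, with $0\le H-h\le1/4$. If $g\ge0$, then $y_0\ge1/4$. The $y_0$-component of every element of $\partial g+N_\Omega$ is then at least $1$. This proves the first assertion, and it rules out $g>0$ at a $\delta$-FJ point.

If $g<0$, then $y_0<1/2$ and $\theta=0$, so the $y_0$-component in (2.1) is at most $-1$. Hence $g=0$ at every $\delta$-FJ point. It follows that $y_0$ is interior and $|2\theta-1|\le\delta$.

The $x$-component in (2.1) is $(1-2\theta)\nabla_xh+\theta\xi+\nu$, with $\xi\in\partial H(x)$ and $\nu\in N_X(x)$. Therefore $\|\xi+\nu/\theta\|\le2\delta/\theta\le8\delta$. ■

**Lemma 5.3.** *In Lemma 5.2, suppose that $n=2$ and $\partial H(x)\subseteq(M/A)\,\partial\Phi(Mx)$ on $X$, where $A>0$ and $\Phi$ comes from a channel system of size $M$. If*
$$\delta<\min\{M/(16A),\ 1/(2M)\},$$
*then every $\delta$-answer $(\hat x,\hat y)$ satisfies $\|M\hat x-o\|_\infty<1$ for some terminal $o$.*

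**Proof.** Let $(x,y)$ be a $\delta$-FJ point within $\delta$ of the answer. Since $8\delta<M/(2A)$, Lemmas 5.2 and 4.1 give a terminal $o$ with $\|Mx-o\|_\infty\le1/2$. Also $\|M\hat x-Mx\|<1/2$. ■

**Theorem 5.1.**

1. *STATIONARY is $\mathrm{CLS}^{\rm NP}$-complete. It is $\mathrm{CLS}^{\rm NP}$-hard even when $n=2$, $f$ is quadratic, $F=-f$, $\varepsilon=1/2$ and the ENNAMCQ holds with modulus $1$.*
2. *Its restriction to $n=1$ is $\mathrm{FP}^{\rm NP}$-complete.*

**Proof.** Membership was proved in Theorems 3.1 and 3.2.

(1) Take $M$ and $\mathcal C$ from Theorem 4.1. Let $b_*$ be the output coordinate of $\mathcal C$. Let $c(b)$ be the cell encoded by its input, which is a linear function of $b$. For $x\in[0,M]^2$ and $u\in[0,1]^2$, define
$$q(x,u,b)=b_*+(2b_*-1)\ell(x)-L\|x-c(b)-u\|^2 .$$

Maximize over $u$ and over computations $b$. Those with $b_*=1$ give exactly the second piece of (4.1). Those with $b_*=0$ give at most $-\ell(x)$, and this value is attained when $x\notin W$. When $x\in W$, the second piece is the larger one. So the maximum is $\Phi(x)$.

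At a maximizer with $b_*=1$, the point $c(b)+u$ is a nearest point of $W$. At a maximizer with $b_*=0$, it equals $x$. In both cases $\nabla_xq\in\partial\Phi(x)$.

Take $p$ from Lemma 5.1 and put
$$h(x,u,b)=\big(q(Mx,u,b)-p(b)\big)/A ,$$
where the integer $A$, of polynomial length, is large enough that $|h|\le1/8$ and $\|\nabla h\|\le1$. By Danskin's theorem, Lemma 5.3 applies. For $\delta$ as in that lemma, Theorem 4.1 converts any $\delta$-answer into a solution of $I$.

(2) Given an oracle machine and its input, let $w^*$ be the least admissible transcript. Take a circuit whose output $b_*$ is $1$ exactly when its input $w$ is admissible and one additional input bit is $1$. For $x\in[0,R]$, the maximum of the quadratic $(2b_*-1)x-2b_*w$ over computations is
$$\max\{-x,\ x-2w^*\}.$$
At every $x\ne w^*$, the derivative of this function plus $N_{[0,R]}(x)$ has distance at least $1$ from zero. Apply Lemmas 5.1 and 5.2, rescaling as above with $R$ in place of $M$. For $\delta<\min\{R/(8A),1/(2R)\}$, rounding $R\hat x$ gives $w^*$, and hence the output of the machine. ■

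Every point with $y_0=0$ is feasible in these instances, so the difficulty lies entirely in stationarity. Multiplying $F$ and $f$ by a constant gives the same result for any fixed rational $\varepsilon>0$.

**Corollary 5.1.** *STATIONARY can be solved in polynomial time with an NP oracle if and only if $\mathrm{CLS}^{\rm NP}=\mathrm{FP}^{\rm NP}$. It is not $\Sigma_2^p$-hard under polynomial time Turing reductions unless $\Sigma_2^p=\Pi_2^p$.*

**Proof.** The first assertion is immediate. The second is the argument of [19], one level higher. Each call to STATIONARY can be answered by guessing a solution of the associated $\mathrm{PLS}^{\rm NP}$ instance and verifying it with an NP oracle. So any language decided by such calls lies in $\Sigma_2^p\cap\Pi_2^p$. ■

**Corollary 5.2.** *The following problem is $\mathrm{CLS}^{\rm NP}$-complete, even for $n=2$ and quadratic $h$. Given a polynomial $h$ on $X\times Y$ and $\delta>0$ in binary, put $H=\max_{y\in Y}h(\cdot,y)$, and find a point within $\delta$ of some $x\in X$ with $\mathrm{dist}(0,\partial H(x)+N_X(x))\le\delta$.*

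**Proof.** The proof of Theorem 3.1 applies to $H$ on $X$ in place of $G$ on $\Omega$. Hardness follows from Lemma 4.1, Theorem 4.1 and the function $h$ constructed above. ■

For $\varepsilon=0$ the ENNAMCQ always fails [18, 27], so the relevant notion is that of Definition 2.1. Hardness persists, with no restriction on the multiplier.

**Theorem 5.2.** *Given polynomials $F,f$ and $\delta>0$ in binary, it is $\mathrm{CLS}^{\rm NP}$-hard to find a point within $\delta$ of a stationary point of $(\mathrm{VP})_0$ or of a local solution of* (SBP). *This holds for instances of degree three with $n=5$ in which every global solution is stationary.*

**Proof.** Take $h$ and $H$ from the proof of Theorem 5.1(1). The leader chooses $(x^1,x^2,t)\in[0,1]^5$, and the follower chooses $(e,y')$. Put
$$f=e(1-e)-e\big(h(x^1,y')+t-\tfrac12\big)-(1-e)h(x^2,y'),\qquad F=-f-t/2 .$$
Since $f$ is strictly concave in $e$, optimal responses have $e\in\{0,1\}$, and
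$$-V=\max\{H(x^1)+t-\tfrac12,\ H(x^2)\}.$$
The function $F+(f-V)=-V-t/2$ depends only on the leader's variables and equals $F$ on the feasible set. Every global solution therefore minimizes it over $\Omega$, and is stationary with $\mu=1$.

Every element of $\partial(-V)$ has the form $(\alpha\xi^1,(1-\alpha)\xi^2,\alpha)$, with $\alpha\in[0,1]$ and $\xi^i\in\partial H(x^i)$.

Consider a feasible point with $e=1$. Then $t\ge1/4$. If the point is stationary, the $t$-component of the stationarity condition gives $\mu(1-\alpha)\ge1/2$. The $x^2$-component then gives
$$0\in\partial H(x^2)+N_{[0,1]^2}(x^2).\tag{5.1}$$
If the point is a local solution, then $x^2$ is a local minimizer of $H$. Otherwise we could slightly lower $H(x^2)$ and then $t$, keeping the same response optimal and decreasing $F$. So (5.1) holds in this case too.

For $e=0$ we have $t\le3/4$. Stationarity now gives $\mu\alpha\ge1/2$, and the same arguments, with $t$ increased instead of lowered, give (5.1) for $x^1$.

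Take $\delta<1/(2M)$. Rounding the computed value of $e$ tells us which $x^i$ satisfies (5.1). Lemma 4.1 and Theorem 4.1 then yield a solution of $I$. ■

## 6 The cost of single level reformulations

We now drop all complexity assumptions and regard $F$ and $f$ as unknown smooth functions. Let $J(z)$ denote their values and all their derivatives at $z$.

**Definition 6.1.** A *single level program of size $k$* is a problem
$$\min_{z^1,\dots,z^k\in\Omega}\Psi\big(z^1,J(z^1),\dots,z^k,J(z^k)\big)$$
whose minimum is attained, where $\Psi$ is any function with values in $(-\infty,+\infty]$. A *method* chooses such programs deterministically and adaptively. For each one it receives an arbitrary global minimizer, together with $J(z^1),\dots,J(z^k)$. Its *cost* is the sum of the sizes of the programs.

Constraints, multipliers and integer variables can all be absorbed into $\Psi$. The lower level program and the KKT reformulation have size $1$. A relaxation with $k$ constraints $f(x,y)\le f(x,y^i)+\varepsilon$, of the kind used in [21], has size $k+1$. So does the smoothed problem of [18] if its integral is replaced by a quadrature rule with $k$ nodes. Exact integration is not covered.

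Let $\mathcal S(n,m,B,\kappa,\varepsilon)$ be the class of smooth pairs $(F,f)$ whose gradients and Hessians have norm at most $B$ on $\Omega$, and for which the ENNAMCQ holds with modulus $\kappa$.

**Theorem 6.1.** *There is a constant $c_1>0$ such that, for all sufficiently small $\delta$, every method that finds a $\delta$-answer for all members of $\mathcal S(2,4,2,1,1/2)$ has worst-case cost at least $c_1\delta^{-1/2}$.*

**Proof.** Give each cell $c$ of $[0,M]^2$ the bits $b_{c,1},\dots,b_{c,M}$. Call the array $b$ *legal* if the cells whose bits all vanish form a single staircase that begins with $(0,0),(1,0),(1,1)$ and ends at a cell with coordinate sum $M-2$. Such a staircase is a channel system with one terminal.

Fix a smooth $\zeta:\mathbb R^2\to[0,1]$ that equals $1$ on $[-\frac14,\frac54]^2$ and has support in $(-\frac12,\frac32)^2$. Fix a smooth $\beta:\mathbb R\to[0,1]$ with maximum $1$ and support in $(0,1)$. Let $k(c,i)\in\{0,\dots,4M-1\}$ enumerate the pairs $(c\bmod2,\ i)$. For $u\in[0,1]^2$ and $v\in[0,4M]$, put
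$$q(x,u,v)=-\ell(x)+\sum_{c,i}b_{c,i}\,\zeta(x-c)\,\beta(v-k(c,i))\big[1+2\ell(x)-L\|x-c-u\|^2\big].$$

The summands have pairwise disjoint supports. As in (4.2), a bracket is nonnegative only where $\zeta(x-c)=1$. Hence $\max_{u,v}q=\Phi$ on a neighborhood of $[0,M]^2$.

The function $q$ and its derivatives of order at most two are $O(M)$. So, for a large absolute constant $c_0$, the function
$$h(x,u,v)=q(Mx,u,4Mv)/(c_0M^3)$$
satisfies $|h|\le1/8$, $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1$ on the unit cube. Lemma 5.2 turns it into a member of $\mathcal S(2,4,2,1,1/2)$. At any given $z$, the data $J(z)$ depend on at most one bit of $b$.

Let $M$ be the largest integer with $16c_0M^2\delta<1$. By Lemma 5.3, every $\delta$-answer satisfies $\|M\hat x-o\|_\infty<1$, where $o$ is the terminal.

We answer the calls of the method while maintaining a set of legal arrays, initially all of them. Given a program, minimize its objective jointly over the remaining arrays and over $z^1,\dots,z^k$. Return the minimizing points and their data, and retain the arrays that produce the same data at these points. The reply is a global minimizer for every retained array.

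Suppose that the method stops with cost $Q\le M-6$, and let $b^*$ be a retained array. There is a set of at most $Q$ bit positions such that every legal array agreeing with $b^*$ on these positions is retained. *Mark* a cell if it has one of these positions and $b^*$ equals $1$ there.

Any staircase of the required form that avoids the marked cells comes from a retained array. Indeed, set the unspecified bits to $0$ on the staircase and to $1$ elsewhere. Since $Q<M$, every cell off the staircase then has a nonzero bit.

Let $r_t$ count the cells with coordinate sum $t$ that can be reached from $(1,1)$ by a staircase of unmarked cells. Let $m_t$ count the marked cells with coordinate sum $t$. The staircase of $b^*$ shows that $r_t\ge1$ for $2\le t\le M-2$. A nonempty set of $r$ cells with the same coordinate sum has at least $r+1$ east or north neighbors. Therefore
$$r_{t+1}\ge r_t+1-m_{t+1},\qquad\text{and so}\qquad r_{M-2}\ge M-3-Q\ge3 .$$

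Thus three retained arrays have distinct terminals, all with coordinate sum $M$. No point is at $\|\cdot\|_\infty$-distance less than $1$ from all three. The method fails on one of these arrays. Hence its worst-case cost exceeds $M-6$. ■

The exponent $1/2$ is known for smooth single level problems in the plane when only local evaluations are allowed [13, 26]. Those problems are solved by one program of size $1$. Theorem 6.1 shows that a nonconvex follower makes the same exponent unavoidable even for a global solver.

For the upper bound, we combine the parallel trapping scheme of Hollender and Zampetakis [13], which builds on [4], with the sandwich approximation of concave functions [25].

**Theorem 6.2.** *Let $0<\delta\le1/2$. On $\mathcal S(n,m,B,\kappa,\varepsilon)$, a $\delta$-answer can be found at cost $O(\log(1/\delta))$ if $n=1$, and at cost $O(\delta^{-1/2}\log^{3/2}(1/\delta))$ if $n=2$. The constants depend only on $B$ and $\kappa$.*

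**Proof.** Take $\lambda=(B+1)/\kappa$ and $\eta=\delta/2$. By Lemma 3.1 and the ENNAMCQ, every $\eta$-critical point is an $\eta$-FJ point. We first treat $n=2$.

*Approximating $V$ on a segment.* Parametrize a segment of length at most $d\le1$ by arc length $s$. The function $\phi(s)=V(x(s))-Bs^2/2$ is concave. One lower level solve gives $\phi(s)$ and a supergradient $\phi'(s)\in[-2B,2B]$.

Given $0<\tau'\le d$, bisect an interval $[a,b]$ whenever $(b-a)(\phi'(a)-\phi'(b))>\tau'$. At depth $i$, at most $\min\{2^i,\ 4Bd2^{-i}/\tau'\}$ intervals are bisected. The total cost is therefore $O(\sqrt{d/\tau'})$. The minimum of the resulting tangents, plus $Bs^2/2$, is an explicit continuous function $\tilde V$ with $V\le\tilde V\le V+\tau'$ on the segment.

*Trapping.* We maintain a rectangle $D$, a point $\bar z\in D\times Y$ and a number $\gamma\ge0$ such that
$$G(z)+\gamma\|x-\bar x\|>G(\bar z)\qquad\text{for all }z\in\mathrm{bd}\,D\times Y.\tag{6.1}$$
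Initially $D=X$ and $\gamma=0$. We perform $k^*$ rounds, with $k^*$ chosen below.

In a round, let $d$ be the length of the longer side of $D$. Let $E$ be the union of the two segments that cut this side into thirds, and put $\tau=\eta d/(7k^*)$. Approximate $V$ on $E$ within $\tau/\max\{\lambda,1\}$. One program of size $1$ then finds a point $z'\in E\times Y$ that minimizes $G(z)+\gamma\|x-\bar x\|$ up to $\tau$. Evaluate $G(z')$ exactly at constant cost. If $G(z')+\gamma\|x'-\bar x\|\le G(\bar z)$, replace $\bar z$ by $z'$.

Whether or not $\bar z$ was replaced, the triangle inequality preserves (6.1) and gives
$$G(z)+\gamma\|x-\bar x\|\ge G(\bar z)-\tau\qquad\text{for all }z\in E\times Y .$$
The segment farther from $\bar x$ is at distance at least $d/6$ from it. Discard the outer third of $D$ beyond that segment, and increase $\gamma$ by $7\tau/d=\eta/k^*$. Then (6.1) holds for the new rectangle.

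Choose $k^*=O(\log(1/\delta))$ so that the final diameter is at most $\eta^2/\Lambda$. At the end $\gamma=\eta$. Replace $\bar y$ by a minimizer of $G(\bar x,\cdot)$, which preserves (6.1). By Lemma 3.2, $\bar z$ is a $\delta$-answer. Each round costs $O(\sqrt{k^*/\eta})$, which gives the stated bound.

For $n=1$ the set $E$ consists of two points, and each round costs $O(1)$. ■

## 7 Conclusions

For polynomial data on boxes and binary accuracy, the stationarity problem addressed by the value function algorithm of [18] is complete for $\mathrm{PPAD}^{\rm NP}\cap\mathrm{PLS}^{\rm NP}$. It is thus as hard as a general continuous local search that may solve an NP-complete problem at every step. Two leader variables and a quadratic zero-sum objective suffice for this. With one leader variable, polynomially many calls to an NP oracle solve the problem.

We do not prove that $\mathrm{CLS}^{\rm NP}\ne\mathrm{FP}^{\rm NP}$, which would imply $\mathrm P\ne\mathrm{NP}$. In the black-box model the gap between one and two leader variables is unconditional, and the exponent $1/2$ is sharp for deterministic methods. We leave open the corresponding exponents for randomized methods and for $n\ge3$.
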